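# How the Mirror Map Sets the Sample Size in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Rebeschini showed that continuous-time mirror descent, started from one coordinate of the support, recovers a $k$-sparse vector in $\mathbb R^n$ from about $k^2$ phaseless Gaussian measurements. Their mirror map is the hypentropy with a very small parameter $\beta$. We ask how the number $m$ of measurements depends on this choice. For a general class of mirror maps $\sum_i\phi(x_i)$ and nearly flat signals, we prove that recovery occurs once $\sqrt m\,\phi'(\sqrt m/n)$ exceeds $k\,\phi'(1/k)$ by logarithmic factors. This gives $m\approx k^2+nk\beta$ for the hypentropy, so $\beta$ may be as large as $k/n$ instead of $n^{-3}$. It gives $m\approx k^2(n/k^2)^{2-2/p}$ for the $\ell_p$ mirror map. The criterion is sharp: for a mirror map whose Hessian is within a factor $1+o(1)$ of the hypentropy's, and $k/n\le\beta\le1/k$, the flow fails for all time if $m$ is below $nk\beta$ by logarithmic factors.

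## 1 Introduction

Mirror descent [1] lets the user choose a geometry, and this choice can replace explicit regularization. In linear regression its statistical effect is well studied. The parameter of the hypentropy [2] moves the method between $\ell_1$ and $\ell_2$ interpolation [3], and sharp rates are known for minimum $\ell_p$-norm interpolators [4]. These analyses use a variational description of the limit.

Sparse phase retrieval asks for a $k$-sparse vector given only the squares of linear measurements. The risk is non-convex, and the signs that the algorithm assigns to the measurements depend on its whole trajectory. Thresholding methods succeed with about $k^2\log n$ measurements [5, 6]. Fewer suffice for signals with dominant entries, but for flat signals no efficient method is known to improve on the order $k^2$ [7].

Wu and Rebeschini [8] reached $k^2$, up to logarithms, by unregularized mirror descent with the hypentropy and $\beta\le cn^{-4}$. They later allowed noise, discrete time and $\beta\le cn^{-3}$ [9]. Both proofs keep the off-support coordinates negligible in $\ell_1$. At the other extreme, Euclidean gradient descent from a random start succeeds with $n\,\mathrm{polylog}\,n$ measurements [10]. We know of no result in between. What property of the hypentropy produces $k^2$, and how many measurements does another geometry need?

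### 1.1 Our contributions

We show that the mirror map $\sum_i\phi(x_i)$ enters through two numbers,

$$T_{\rm sig}=k\,\phi'(1/k),\qquad T_{\rm fit}=\sqrt m\,\phi'(\sqrt m/n).\tag{1}$$

The first is the time the signal needs to emerge. The second is the time the other coordinates need to start fitting the data. Theorem 1 proves recovery when $T_{\rm fit}$ exceeds $T_{\rm sig}$ by logarithmic factors. Theorem 2 shows that this cannot be improved, however long the flow runs.

Near the threshold, the bound on the off-support $\ell_1$ mass is almost $\sqrt m$. The resulting perturbation can be far larger than the initial correlation $k^{-1/2}$, so the estimates of [8] do not apply. We adapt the leave-one-out and random-sign constructions of Chen, Chi, Fan and Ma [10]. To handle the instability of the flow along the signal, we reset each auxiliary flow along that direction a small number of times, and take a union bound over the reset values. The last stage uses the Bregman argument of [8].

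The lower bound uses rotation invariance, a classical obstruction to learning sparse targets [11, 12], and a spin-system argument of Bauerschmidt and Bodineau [13]. An estimate on the length of the trajectory extends it to all times. The first-order lower bounds of [14], by contrast, concern a bounded number of iterations with $m$ proportional to $n$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. The vector $x_S$ is $x$ with its entries outside $S$ set to zero, and $x_{-1}=x-x_1e_1$. The letters $C,c$ denote absolute constants.

### 2.1 Mirror descent

Let $\Phi(x)=\sum_i\phi(x_i)$, with $\phi$ even and $\phi(0)=0$. Put $h=\phi'$ and $\psi=h^{-1}$, applied coordinatewise to vectors.

**Definition 1.** The mirror map is *regular of degree $q\ge1$* if $h$ is an increasing bijection of $\mathbb R$, the function $\psi$ is $C^1$ and convex on $[0,\infty)$, and $\theta\psi'(\theta)\le q\psi(\theta)$ for $0\le\theta\le h(2)$.

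The hypentropy has $h(x)=\operatorname{arcsinh}(x/\beta)$ and degree $1+\operatorname{arcsinh}(2/\beta)$. The $\ell_p$ map $\phi(x)=|x|^p/p$, $1<p\le2$, has degree $1/(p-1)$.

The function $\ell(g)=g/h(g)$ is nondecreasing on $(0,\infty)$. For $0\le a\le1$, $0\le\theta\le h(2)$ and $0<g\le2$,

$$a^q\psi(\theta)\le\psi(a\theta)\le a\psi(\theta),\qquad \ell(g)\le\psi'(h(g))\le q\,\ell(g).\tag{2}$$

Mirror descent on a function $F$ is the flow

$$\dot\theta(t)=-\nabla F(X(t)),\qquad X(t)=\psi(\theta(t)).\tag{3}$$

Along it $F$ is nonincreasing. The Bregman divergence $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle h(y),x-y\rangle$ satisfies $\frac d{dt}D_\Phi(x^\star,X)=-\langle\nabla F(X),X-x^\star\rangle$.

### 2.2 Sparse phase retrieval

Let $x^\star$ be a unit vector supported in a set $S$ of size $k\ge2$. Let $A\in\mathbb R^{m\times n}$ have independent rows $a_j\sim\mathcal N(0,I_n)$, and let $Y_j=\langle a_j,x^\star\rangle^2$. The empirical risk is

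$$F(x)=\frac1{4m}\sum_{j=1}^m\big(\langle a_j,x\rangle^2-Y_j\big)^2 .$$

With $\rho=\langle x,x^\star\rangle$ and $\lambda=3\|x\|^2-1$, its mean $f$ satisfies

$$f(x)=\tfrac23+\tfrac1{12}\lambda^2-\rho^2,\qquad\nabla f(x)=\lambda x-2\rho x^\star.\tag{4}$$

We measure error by $\operatorname{dist}(x,x^\star)=\min_\pm\|x\pm x^\star\|$.

## 3 The algorithm

As in [8, 15], one coordinate of the support is given. We label it $1$ and run (3) from

$$X(0)=\sqrt{\bar Y/3}\;e_1,\qquad \bar Y=\frac1m\sum_jY_j.\tag{5}$$

The flow exists for all time, because the decrease of $F$ bounds $AX$ and hence $\nabla F(X)$.

The following heuristic explains (1). Suppose all nonzero entries of $x^\star$ have modulus $k^{-1/2}$. Near $X(0)$, the dual variables on the support grow like $t/k$. At time $T_{\rm sig}$ the corresponding coordinates have size $1/k$. Together they then contribute as much to $\rho$ as the first coordinate does, and their growth accelerates. The relevant scale is therefore $1/k$, far below the size of the entries of $x^\star$.

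The other dual variables are driven by sampling noise and grow like $t/\sqrt m$. Their signs agree with the residual, so they start to fit the data when their total $\ell_1$ mass is $\sqrt m$. This happens at time $T_{\rm fit}$.

**Definition 2.** For a mirror map of degree $q$, the signal is *$\mu$-flat* if

$$|x_1^\star|\ge\frac1{\mu\sqrt k}\qquad\text{and}\qquad\sum_{i\ne1}\Big(\frac{|x_i^\star|}{\|x^\star\|_\infty}\Big)^{q+1}\ge\frac k\mu .$$

Signals whose $k$ nonzero entries have equal moduli are $2$-flat for every $q$. For fixed $q$, signals with comparable nonzero entries are $O(1)$-flat. The definition puts no lower bound on the smallest entry.

## 4 Main results

**Theorem 1.** *Let $\Phi$ be regular of degree $q$, let $x^\star$ be $\mu$-flat, and let $m\le n$. Put $L=q\mu\log n$. Suppose that $0<\delta\le L^{-C}$ and*

$$T_{\rm fit}\ge\delta^{-10}\,T_{\rm sig}.$$

*Then, with probability at least $1-Cn^{-10}$, the flow (3), (5) satisfies*

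$$\operatorname{dist}(X(t),x^\star)\le\sqrt\delta\qquad\text{for all }\ \delta^{-3}T_{\rm sig}\le t\le\delta^7T_{\rm fit}.$$

We have not optimized the exponents. For the converse, define the *flattened hypentropy* of width $\kappa\le\beta$ by

$$\phi''(x)=\big(\max\{|x|,\kappa\}^2+\beta^2\big)^{-1/2}.$$

Its Hessian equals that of the hypentropy outside $[-\kappa,\kappa]$, and is within a factor $1+\kappa^2/\beta^2$ of it everywhere. It is regular, of degree at most $\sqrt2$ times that of the hypentropy.

**Theorem 2.** *Let $x^\star$ be a unit vector with $s=\|x^\star\|_\infty\le1/2$, and let $\log^3n\le m\le n/\log^3n$. Use the flattened hypentropy with*

$$\kappa\ge C\,\frac{(ms^2+\sqrt m)\log n}{n}.$$

*Then, with probability at least $1-Cn^{-10}$, the flow (3), (5) satisfies*

$$|\langle X(t),x^\star\rangle|\le8s\qquad\text{for all }t\ge0 .$$

In the next three paragraphs, the nonzero entries of $x^\star$ have equal moduli.

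**Role of the hypentropy parameter.** For $n^{-O(1)}\le\beta\le1/k$, we have $T_{\rm sig}=O(k\log n)$ and $T_{\rm fit}\ge c\min\{\sqrt m,\ m/(n\beta)\}$. Theorem 1 therefore applies when

$$(k^2+nk\beta)\log^Cn\le m\le n.\tag{6}$$

So every such $\beta\le k/n$ gives the sample size $k^2$, up to logarithms. Gradient flow with the Hadamard parametrization [15] and initialization size $\alpha$ is the case $\beta=2\alpha^2$. There, $\alpha$ may be as large as $\sqrt{k/n}$.

**Sharpness.** Take $\kappa=\beta/\log n$ and $k/n\le\beta\le1/k$. The flattened map also succeeds under (6). If instead

$$\log^3n\le m\le nk\beta/\log^5n,$$

then Theorem 2 shows that the correlation with the signal never exceeds $8/\sqrt k$. The sample size of this mirror map is thus $nk\beta$, up to logarithms, throughout the range from $k^2$ to $n$.

**Other geometries.** For the $\ell_p$ map, $T_{\rm fit}/T_{\rm sig}=m^{p/2}n^{1-p}k^{p-2}$. Up to powers of $q\log n$, it suffices that

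$$k^2\,(n/k^2)^{2-2/p}\le m\le n.$$

This tends to the Euclidean order $n$ as $p\to2$. At $p=1+1/\log n$ it gives $k^2$, with no scale parameter to choose.

**Remark 1 (On scope).** For the hypentropy, Theorem 1 covers far larger $\beta$ than [8, 9], but it does not contain their results. They allow every signal whose nonzero entries are at least $c/\sqrt k$, lose fewer logarithms, and prove linear convergence to high precision.

## 5 Connection with sparse linear regression

Every regular mirror map is subject to an obstruction that is already present when the signs are known. It is of the kind studied in [3, 4].

**Proposition 3.** *Let $\Phi$ be regular, let $x^\star$ have $k$ nonzero entries of equal modulus, and let $\max\{k,\log^3n\}\le m\le cn$. If*

$$T_{\rm fit}\le c\sqrt k\,\phi'(1/\sqrt k),$$

*then, with probability at least $1-Cn^{-10}$, we have $\operatorname{dist}(X(t),x^\star)\ge1/4$ for all $t\ge0$.*

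The proof uses only that the fitted values $AX$ stay bounded, so it applies to least squares as well. Replacing $k$ by $k^2$ in $\sqrt k\,\phi'(1/\sqrt k)$ gives exactly $T_{\rm sig}$. The condition of Theorem 1 is thus the regression condition with the sparsity squared, in every geometry.

Proposition 3 gives failure below $cn\sqrt k\,\beta$ for the exact hypentropy, and below $ck(n/k)^{2-2/p}$ for the $\ell_p$ map. The powers of $n$ and $\beta$ in Section 4 are therefore optimal for these maps too.

## 6 Conclusion

Two values of $\phi'$ give a sufficient sample size for mirror descent in sparse phase retrieval. For the flattened hypentropy this sample size is also necessary, up to logarithms.

For the exact hypentropy and the $\ell_p$ maps, we have not proved that the power of $k$ is necessary, and a gap remains between Theorem 1 and Proposition 3. We also do not treat discrete time, signals with a few dominant entries, or the successful flow after time $\delta^7T_{\rm fit}$.

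# Appendix

Appendix A states the supporting lemmas for Theorem 1, Appendix B proves the theorem, and Appendix C proves the lemmas. Appendices D and E prove Theorem 2 and Proposition 3. We may assume throughout that $n$ is large.

## A Supporting lemmas for Theorem 1

We write $U\lesssim V$ or $U=\tilde O(V)$ if $|U|\le L^{C'}V$, where $C'$ is absolute and independent of the constant $C$ in $\delta\le L^{-C}$. Any fixed positive power of $\delta$ therefore absorbs these factors.

Multiplying $\phi$ by a constant only rescales time, so we take $h(1)=1$. By symmetry, we take $x^\star\ge0$. Put $S'=S\setminus\{1\}$, $s=\|x^\star\|_\infty$, $x^0=e_1/\sqrt3$ and $\rho(t)=\langle X(t),x^\star\rangle$.

If $\sqrt m/n>1/k$, concavity of $h$ would give $T_{\rm fit}/T_{\rm sig}\le m/n\le1$. Hence $\sqrt m/n\le1/k$, and $T_{\rm fit}/T_{\rm sig}\le\sqrt m/k$. Flatness gives $\|x^\star_{S'}\|^2\ge s^2k/\mu$. It follows that

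$$m\ge\delta^{-20}k^2,\quad 1\le T_{\rm sig}\le k,\quad k^{-1/2}\le s\le\sqrt{\mu/k},\quad\|x^\star_{S'}\|_\infty\ge(\mu k)^{-1/2}.\tag{7}$$

**The good event.** Let $M=20\sqrt{\log n}$. Let $\mathcal E$ be the event on which:

- All entries of $A$ and $Ax^\star$ are at most $M/2$ in modulus, and $\|A\|\le3\sqrt n$.
- For all $y$ supported in $S$, we have $\|Ay\|\lesssim\sqrt m\|y\|$ and $\|Ay\|_4\lesssim m^{1/4}\|y\|$.
- The quantities $\bar Y$, $F(x^0)$, and all entries of $\nabla F(x^0)$ and $\nabla^2F(x^0)$ are within $\tilde O(m^{-1/2})$ of their means.

This event has probability at least $1-Cn^{-10}$. The $\ell_4$ bound is [5, Lemma A.5]: the $\ell_2\to\ell_4$ norm of an $m\times k$ Gaussian matrix is at most $(3m)^{1/4}+\sqrt k+t$, except with probability $Ce^{-t^2/2}$. The last item is Gaussian hypercontractivity for polynomials of degree four.

**Truncation and norms.** Fix an odd $C^2$ function $\tau$ that equals the identity on $[-M,M]$, with $|\tau|\le2M$ and $|\tau'|,|\tau''|\le1$. Put

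$$R_j(u)=Y_j\tau(u)-\tau(u)^3,\qquad G(x)=\frac1m\sum_jR_j(\langle a_j,x\rangle)\,a_j .$$

Then $G(x)=-\nabla F(x)$ whenever $\|Ax\|_\infty\le M$. On $\mathcal E$, we have $R_j,R_j',R_j''=\tilde O(1)$.

With $\omega=\delta\sqrt{m/n}$, define the mutually dual norms

$$\|x\|_+^2=\|x_S\|^2+\omega^{-2}\|x_{S^c}\|^2,\qquad\|\theta\|_-^2=\|\theta_S\|^2+\omega^2\|\theta_{S^c}\|^2 .$$

On $\mathcal E$, we have $\|Ax\|\lesssim\sqrt m\|x\|_+$ and $\|Ax_{S^c}\|\le3\delta\sqrt m\|x\|_+$. Let $\mathcal B=\{x:\|x-x^0\|_+\le5\delta\}$.

**Lemma 4.** *On $\mathcal E$, for all $x,x'\in\mathcal B$ and $d=x-x'$,*

$$\|G(x)-G(x')+2d_1e_1-2\langle x^\star,d\rangle x^\star\|_-\lesssim\delta\|d\|_+ .$$

**Schedules.** For the next two lemmas, assume $s\le\delta/4$. Let $\nu=x^\star_{S'}/\|x^\star_{S'}\|$, so that $\|\nu-x^\star\|\le\delta$. Let $N=\lceil\delta^{-5/4}\rceil$. A *schedule* consists of

- levels $g_0\le\dots\le g_{N-1}$ of the form $2^j/k$, lying in $[1/k,\ \delta/\sqrt k]$, and
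- reset values $c_0,\dots,c_{N-1}\in n^{-2}\mathbb Z\cap[-n,n]$.

There are at most $n^{5N}$ schedules. Each defines times $t_0=0$ and $t_{r+1}=t_r+\delta/\ell(g_r)$. On $[t_r,t_{r+1})$ we write $g=g_r$ and $\ell=\ell(g_r)$. Then

$$\int_0^{t_N}\ell\,dt\le2\delta^{-1/4},\qquad1\le T_{\rm sig}\,\ell\le kg.\tag{8}$$

Put $g_{\rm off}=\delta^2\sqrt m/n$. Let $\chi_g(\theta)$ be $\psi(\theta)$ with its entries clipped in modulus: at $1$ in coordinate $1$, at $g$ on $S'$, and at $g_{\rm off}$ on $S^c$. Its $S'$ part and its $S^c$ part each have $\|\cdot\|_+$-norm at most $\delta$.

We have $\ell(\sqrt m/n)=m/(nT_{\rm fit})$. So (2) shows that $d=\chi_g(\theta)-\chi_g(\theta')$ and $\Delta=\theta-\theta'$ satisfy

$$\|d_{S'}\|\le q\ell\|\Delta_{S'}\|,\qquad\|d_{S^c}\|_+\le\frac{q\delta^8}{T_{\rm sig}}\|\Delta_{S^c}\|_-\le q\ell\|\Delta_{S^c}\|_-.\tag{9}$$

**Auxiliary flows.** A *probe* is a row or a direction. Each probe defines a field $G'$ and a weight $\sigma$.

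- For a row $j$, the field $G'$ is $G$ with its $j$-th term deleted, and $\sigma=0$.
- The directions are $z=x^\star$ and, for $i\ne1$, the unit vector $z_i$ proportional to $e_i-x_i^\star x^\star$. For a direction $z$, let $\Pi=I-zz^\top$ and $G'(x)=\Pi G(\Pi x)$. The weight is $\sigma=\sqrt k$ for $x^\star$, $\sigma=1$ for $z_i$ with $i\in S'$, and $\sigma=0$ for $z_i=e_i$ with $i\notin S$.

Every direction has first entry at most $\delta$ in modulus.

Given a probe and a schedule, the *auxiliary flow* starts at $\theta'=h(x^0)$ and solves $\dot\theta'=G'(x')$, where $x'=\chi_g(\theta')$. At each time $t_r$, a multiple of $\nu$ is added to $\theta'$ so that $\langle\nu,\theta'(t_r)\rangle=c_r$.

Put

$$\varepsilon=\delta^{-1}m^{-1/2},\qquad\eta(t)=\varepsilon T_{\rm sig}\,\ell+\delta\sigma g .$$

Both $\eta$ and $\eta/\ell$ are nondecreasing. By (7) and (8),

$$\varepsilon\le\eta\le(\delta^9+\delta\sigma)g,\qquad\int_0^t\eta\le2\delta^{-1/4}\,\frac{\eta(t)}{\ell}.\tag{10}$$

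**Lemma 5.** *With probability at least $1-Cn^{-10}$, the event $\mathcal E$ holds and, for all schedules and all $t<t_N$:*

- *the auxiliary flow of each direction $z$ satisfies $|\langle z,G(\Pi x'(t))\rangle|\le\varepsilon$;*
- *the auxiliary flow of each row $j$ satisfies $|\langle a_j,x'_{-1}(t)\rangle|\le1$.*

A schedule *fits* the true flow on $[0,t^*)$, where $t^*\le t_N$, if $|c_r-\langle\nu,\theta(t_r)\rangle|\le n^{-2}$ for all $t_r<t^*$ and if, on $[0,t^*)$,

$$|X_1-1/\sqrt3|\le\delta,\quad\|X_{S'}\|_\infty\le g,\quad\|X_{S^c}\|_\infty\le g_{\rm off},\quad\|AX\|_\infty\le M.\tag{11}$$

**Lemma 6.** *On the event of Lemma 5, suppose that a schedule fits on $[0,t^*)$. Then, for $t<t^*$, we have $\|AX\|_\infty\le M/2+2$, and every direction $z$ satisfies*

$$\langle z,\dot\theta\rangle=2\rho\,\langle z,x^\star\rangle+\tilde O(\delta^{-1/4}\eta).$$

The last lemma holds for any $s$. Put $\gamma=\delta^{3/2}$ and $Q_F(x)=\langle\nabla F(x),x-x^\star\rangle$, and define $Q_f$ likewise. Let $\mathcal K=\{x:\|x\|\le2,\ \|x\|_1\le\delta^3\sqrt m\}$.

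**Lemma 7.** *With probability at least $1-Cn^{-10}$, every $x\in\mathcal K$ satisfies $f(x)\le F(x)+\tilde O(\delta^3)$. If in addition $f(x)\le2/3$ and $\langle x,x^\star\rangle\ge\delta^{5/4}$, then $Q_F(x)\ge\gamma F(x)-\tilde O(\delta^3)$.*

## B Proof of Theorem 1

We work on $\mathcal E$ and on the events of the lemmas. Stage (i) produces a time $T_1\lesssim T_{\rm sig}$ at which

$$\rho\gtrsim\delta,\qquad F(X)\le\tfrac23-\rho^2+\tilde O(\delta^3),\qquad D_\Phi(x^\star,X)\lesssim T_{\rm sig},\tag{12}$$

and $X$ lies in the interior of $\mathcal K$. Stage (ii) proves convergence from there.

Suppose first that $s>\delta/4$. Then $x_1^\star\gtrsim\delta$ by flatness and (7), so the first two bounds in (12) hold at $T_1=0$. Part (c) below gives the third. In parts (a) and (b) we therefore assume $s\le\delta/4$.

**Stage (i), part (a): a schedule that fits.** Set $g_{-1}=1/k$. Given $t_r$, let $g_r$ be the least number of the form $2^j/k$ that is at least $g_{r-1}$ and at least $2\|X_{S'}(t_r)\|_\infty$. Let $c_r$ be the grid point nearest to $\langle\nu,\theta(t_r)\rangle$.

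Stop at the first index $r^*$ with $r^*=N$ or $g_{r^*}>\delta/\sqrt k$. Complete the schedule arbitrarily, and put $T_1=t_{r^*}$.

Let $t^*\le T_1$ be maximal such that (11) holds on $[0,t^*)$. We improve all four bounds on this interval, so that $t^*=T_1$ by continuity. Lemma 6 improves the fourth.

For $i\notin S$, Lemma 6 and (10) give $|\theta_i|\lesssim\delta^{-1/2}\varepsilon T_{\rm sig}$. Using (2), we obtain

$$|\theta_i|\le\delta^{-2}T_{\rm sig}/\sqrt m\le\delta^8h(\sqrt m/n),\qquad|X_i|\le\delta^8\sqrt m/n.\tag{13}$$

This improves the third bound.

Let $H(t)=\langle x^\star,\theta(t)-\theta(0)\rangle$. For $i\in S'$, Lemma 6 and (10) give

$$\dot H=2\rho+\tilde O(\delta^{3/4}\sqrt k\,g),\qquad\dot\theta_i=x_i^\star\dot H+\tilde O(\delta^{3/4}g),\qquad|\theta_i-x_i^\star H|\le\epsilon_0h(g),\tag{14}$$

where $\epsilon_0\lesssim\delta^{1/2}$. Since $|\rho|\lesssim\sqrt k\,g$, we have $|\dot\theta_i|\lesssim g$. During a step of length $\delta/\ell$, the coordinate $X_i$ therefore moves by $\tilde O(\delta g)$. Thus $\|X_{S'}\|_\infty\le\frac34g$. This improves the second bound, and shows that the level at most doubles at each step.

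Finally, $G_1(x^0)=2(x_1^\star)^2/\sqrt3+\tilde O(m^{-1/2})=\tilde O(\delta^2)$. Lemma 4 gives $\dot\theta_1=-2(X_1-1/\sqrt3)+\tilde O(\delta^2)$. Hence

$$|X_1-1/\sqrt3|\lesssim\delta^2,\tag{15}$$

which improves the first bound.

**Stage (i), part (b): growth of the correlation.** We claim that, for $t<T_1$,

$$\dot H\ge\rho\ge\frac{\sqrt k\,g}{8\mu}.\tag{16}$$

It suffices to prove this assuming that $H$ is nondecreasing on $[0,t]$, since $\dot H$ can then have no first zero. Recall that $\psi$ is $q\ell$-Lipschitz on $[-h(g),h(g)]$.

If $g=1/k$, then (14) gives $X_i\ge-q\epsilon_0g$ on $S'$. So $\rho\ge x_1^\star/2-q\epsilon_0\sqrt k\,g$, and $x_1^\star\ge\sqrt k\,g/\mu$ by flatness.

If $g>1/k$, then $\|X_{S'}\|_\infty>g/4$ at the time when the level rose to $g$. By (14) and monotonicity, $sH(t)\ge h(g/4)-\epsilon_0h(g)$. For $i\in S'$, (14) and (2) now give

$$\theta_i\ge\frac{x_i^\star}s\,h(g/4)-2\epsilon_0h(g),\qquad X_i\ge\Big(\frac{x_i^\star}s\Big)^q\frac g4-2q\epsilon_0g .$$

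Flatness yields $\rho\ge skg/(4\mu)-2q\epsilon_0\sqrt k\,g$.

In both cases the second inequality in (16) follows. The first then follows from (14).

By (7) and (14), $H\lesssim\sqrt k\,h(g)$. So (16) shows that the flow spends time $\tilde O(1/\ell(g))$ at level $g$, which is $\tilde O(1/\delta)$ steps. There are $O(\log n)$ levels. Hence $r^*\lesssim1/\delta$, so $r^*<N$, and $T_1\lesssim T_{\rm sig}$. The last level used exceeds $\delta/(2\sqrt k)$, and (16) gives $\rho(T_1)\gtrsim\delta$.

Put $d=X(T_1)-x^0$ and $\rho_0=x_1^\star/\sqrt3$. We have $G=-\nabla F$ on the segment from $x^0$ to $X(T_1)$. Integrating Lemma 4 along it gives

$$F(X(T_1))=F(x^0)-\langle G(x^0),d\rangle+d_1^2-(\rho-\rho_0)^2+\tilde O(\delta^3).$$

On $\mathcal E$, we have $F(x^0)=\frac23-\rho_0^2+\tilde O(m^{-1/2})$ and $\|G(x^0)-2\rho_0x^\star\|_\infty\lesssim m^{-1/2}$. By (7) and (13), $\|d\|_1\lesssim\delta^8\sqrt m$. Together with (15), these give the second bound in (12). They also place $X(T_1)$ in the interior of $\mathcal K$.

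**Stage (i), part (c): the Bregman divergence at $T_1$.** A coordinate contributes at most $(x_i^\star-X_i)(h(x_i^\star)-h(X_i))$ to $D_\Phi$.

By (13), the coordinates outside $S$ contribute at most $T_{\rm sig}$ in total. On $S'$, both $|X_i|$ and $x_i^\star$ are at most $g_*=\sqrt{\mu/k}$, and $h(g_*)\le kg_*h(1/k)$. These coordinates contribute at most $4kg_*h(g_*)\le4\mu T_{\rm sig}$. Coordinate $1$ contributes at most $4\le4T_{\rm sig}$. This completes (12).

**Stage (ii): convergence.** Let $T_2$ be the smaller of $\delta^7T_{\rm fit}$ and the first time after $T_1$ at which $X$ reaches the boundary of $\mathcal K$. Since $F$ is nonincreasing, Lemma 7 and (12) give

$$f(X(t))\le\tfrac23-\tfrac12\rho(T_1)^2\qquad\text{on }[T_1,T_2].$$

By (4) and continuity, $\rho\ge\rho(T_1)/\sqrt2\ge\delta^{5/4}$ there. Also $3\|X\|^2-1\le2\sqrt3\,\|X\|$, so $\|X\|\le1.4$. Integrating the second part of Lemma 7 and using the monotonicity of $F$, we get

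$$D_\Phi(x^\star,X(t))+\gamma\,(t-T_1)F(X(t))\lesssim T_{\rm sig}+\delta^3t.\tag{17}$$

The right side is $O(\delta^{10}T_{\rm fit})$.

A coordinate $i\notin S$ contributes $\int_0^{|\theta_i|}\psi\ge|\theta_iX_i|/(q+1)$ to $D_\Phi$, by (2). If $|X_i|>\delta^4\sqrt m/n$, then $|\theta_i|\ge\delta^4T_{\rm fit}/\sqrt m$. Therefore

$$\|X\|_1\le2\sqrt k+\delta^4\sqrt m+\tilde O(\delta^6\sqrt m)<\delta^3\sqrt m .$$

So the boundary of $\mathcal K$ is not reached, and $T_2=\delta^7T_{\rm fit}$.

For $t\ge\delta^{-3}T_{\rm sig}\ge2T_1$, (17) gives $F(X(t))\lesssim\delta^{3/2}$. By Lemma 7, the same holds for $f$. Since

$$4f(x)=\|x-x^\star\|^2\|x+x^\star\|^2+2(\|x\|^2-1)^2\tag{18}$$

and $\|X+x^\star\|\ge1$, we conclude that $\|X(t)-x^\star\|^2\le\delta$. ∎

## C Proof of supporting lemmas

**Proof of Lemma 4.** The Jacobian of $G$ is $J(x)=m^{-1}\sum_jR_j'(\langle a_j,x\rangle)a_ja_j^\top$. Let $\|y\|_+,\|y'\|_+\le1$. The terms of $y^\top J(x)y'$ that involve $y_{S^c}$ or $y'_{S^c}$ are $\tilde O(\delta)$, by Cauchy–Schwarz.

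For $y,y'$ supported in $S$ and $x\in\mathcal B$, Hölder's inequality gives

$$|y^\top(J(x)-J(x^0))y'|\lesssim m^{-1}\|A(x-x^0)\|\,\|Ay\|_4\|Ay'\|_4\lesssim\delta .$$

On $S\times S$, the matrix $J(x^0)=-\nabla^2F(x^0)$ is within $\tilde O(k/\sqrt m)$ in operator norm of $-\nabla^2f(x^0)=2x^\star x^{\star\top}-2e_1e_1^\top$. Integrating along the segment from $x'$ to $x$ proves the lemma. ∎

**Proof of Lemma 5.** Fix a schedule, a probe and a time.

The auxiliary flow of a direction $z$ is determined by $A\Pi$ and $Y$. Condition on these, with $\max_jY_j\le M^2$. If $z\perp x^\star$, then $Az$ is conditionally standard Gaussian. If $z=x^\star$, its entries are $\pm\sqrt{Y_j}$ with independent uniform signs. In both cases

$$\langle z,G(\Pi x')\rangle=\frac1m\sum_j(Az)_j\,R_j\big((A\Pi x')_j\big)$$

is conditionally centered and sub-Gaussian with parameter $\tilde O(m^{-1/2})$.

The auxiliary flow of row $j$ is independent of $a_j$, and $\|x'_{-1}\|\le2\delta$.

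Hence each claimed inequality, with half its right side, fails with probability at most $2\exp(-\delta^{-2}L^{-C'})$. On $\mathcal E$, the quantities in question are $n^{O(1)}$-Lipschitz in time on each interval $[t_r,t_{r+1})$, whose length is at most $k$. So $n^{O(1)}$ time points suffice. The union over times, probes and schedules has size $\exp(O(\delta^{-5/4}\log n))$, which proves the lemma. ∎

**Proof of Lemma 6.** By (11), $X=\chi_g(\theta)\in\mathcal B$ and $\dot\theta=G(X)$. Fix a probe, and put $\Delta=\theta-\theta'$ and $d=X-x'$. We work for as long as $|x_1'-1/\sqrt3|\le2\delta$. Step 2 shows that this covers all of $[0,t^*)$.

*Step 1: the forcing term.* Let $\xi=G(x')-G'(x')$. For a row, $\|\xi\|_-\lesssim\|a_j\|_-/m\lesssim m^{-1/2}\le\eta$.

For a direction,

$$\xi=G(x')-G(\Pi x')+\langle z,G(\Pi x')\rangle z .$$

We have $|\langle z,x'\rangle|\lesssim\sigma g$. For $z=x^\star$, and for $z=z_i$ with $i\in S'$, this follows from the clipping and (7). For $i\notin S$, it holds because $\theta_i'\equiv0$. Also $|\langle z,x'\rangle|\le2\delta$, so both $x'$ and $\Pi x'$ lie in $\mathcal B$. Lemma 4 and $|\langle z,e_1\rangle|\le\delta$ give

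$$\big\|G(x')-G(\Pi x')-2\langle z,x'\rangle\langle z,x^\star\rangle x^\star\big\|_-\lesssim\delta\sigma g.\tag{19}$$

We combine this with Lemma 5, the bound $\|x^\star-\nu\|\le\delta$, and Lemma 4 applied to $G(X)-G(x')$. For every probe, between resets,

$$\dot\Delta=-2d_1e_1+\alpha\nu+\zeta,\qquad|\alpha|\lesssim\|d\|_++\eta/\delta,\qquad\|\zeta\|_-\lesssim\delta\|d\|_++\eta.\tag{20}$$

*Step 2: stability.* Let $\bar d(t)$ and $\bar\Delta(t)$ be the suprema over $[0,t]$ of $\|d\|_+$ and $\|\Delta_{-1}\|_-$.

The coordinate $\Delta_1$ has no jumps, and $|\Delta_1(0)|\lesssim m^{-1/2}$. By (2), $d_1/\Delta_1\in[\frac12,q]$ when $\Delta_1\neq0$. So (20) shows that $|\Delta_1|$ decreases whenever it exceeds $|\zeta_1|$. Hence $|d_1|\lesssim\delta\bar d+\eta$. Adding (9) and absorbing $\delta\bar d$ gives

$$\bar d\lesssim\ell\bar\Delta+\eta .$$

The part of $\Delta_{-1}$ orthogonal to $\nu$ starts at zero and has no jumps. By (20), (8) and (10), its $\|\cdot\|_-$-norm is

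$$\lesssim\int_0^t(\delta\ell\bar\Delta+\eta)\lesssim\delta^{3/4}\bar\Delta+\delta^{-1/4}\eta/\ell .$$

The part along $\nu$ is at most $n^{-2}$ after each reset, and then evolves for a time at most $\delta/\ell$. So

$$|\langle\nu,\Delta\rangle|\lesssim n^{-2}+\frac\delta\ell\Big(\ell\bar\Delta+\frac\eta\delta\Big)\lesssim\delta\bar\Delta+\eta/\ell .$$

The final bounds in both displays are nondecreasing in $t$. Taking suprema and absorbing the $\bar\Delta$ terms gives

$$\bar\Delta\lesssim\delta^{-1/4}\eta/\ell,\qquad\bar d\lesssim\delta^{-1/4}\eta.\tag{21}$$

In particular, $|d_1|\lesssim\eta\le2\delta^2$. So the restriction on $x_1'$ is never reached.

*Step 3: the two conclusions.* Every direction has $\|Az\|\lesssim\sqrt m$. Hence

$$|\langle z,G(X)-G(x')\rangle|\lesssim m^{-1}\|Az\|\,\|Ad\|\lesssim\|d\|_+ .$$

Add (19) and Lemma 5, and use (21). The term (19) vanishes for $z=e_i$ with $i\notin S$, and the other directions have $\|z\|_+=1$. For $z=x^\star$ we also use $|\langle z,x'\rangle-\rho|\le\|d\|_+$. This gives the formula for $\langle z,\dot\theta\rangle$.

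For a row, $\sigma=0$. By (9), (10) and (21),

$$|\langle a_j,d_{S'}\rangle|\lesssim\sqrt k\,\delta^{-1/4}\delta^9g\le\delta^9,\qquad|\langle a_j,d_{S^c}\rangle|\lesssim\omega\sqrt n\,\delta^{8-1/4}\varepsilon\le\delta^7 .$$

With Lemma 5 and $|A_{j1}X_1|\le M/2$, this gives $|\langle a_j,X\rangle|\le M/2+2$. ∎

**Proof of Lemma 7.** The functions $F$ and $Q_F-\gamma F$ are averages of $P(\langle a_j,x\rangle,\langle a_j,x^\star\rangle)$, where, respectively,

$$P(u,b)=\tfrac14(u^2-b^2)^2\qquad\text{and}\qquad P(u,b)=(u-b)^2(u+b)\big(u-\tfrac\gamma4(u+b)\big).$$

For $|b|\le M/2$, both increase as $u$ moves away from $[-M,M]$. On $\mathcal E$, clipping $u$ at $M$ and $b$ at $M/2$ can therefore only lower the averages. For $\|x\|\le2$, it changes their means by $O(n^{-20})$.

The clipped functions are $O(M^4)$ in modulus and $O(M^3)$-Lipschitz in $u$. By symmetrization and contraction, the expected supremum over $\mathcal K$ of their deviation from the mean is

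$$O\Big(M^3\,\delta^3\sqrt m\,\sqrt{\log n/m}+M^4/\sqrt m\Big)=\tilde O(\delta^3).$$

The bounded differences inequality adds $\tilde O(m^{-1/2})$. Thus, uniformly on $\mathcal K$,

$$F\ge f-\tilde O(\delta^3),\qquad Q_F-\gamma F\ge Q_f-\gamma f-\tilde O(\delta^3).$$

It remains to show that $Q_f\ge\gamma f$ when $f\le2/3$ and $\rho\ge\delta^{5/4}$. With $e=\|x-x^\star\|$, (4) gives

$$Q_f=\tfrac13\lambda^2+\lambda(\tfrac13-\rho)+2\rho(1-\rho)=3e^4+9e^2(\rho-1)+4(\rho-1)^2+2e^2 .$$

There are three cases.

- If $\rho\le1/3$, then $f\le2/3$ gives $\lambda\ge-2\sqrt3\rho$, so $Q_f\ge0.8\rho$.
- If $1/3\le\rho\le3/4$, minimizing over $\lambda$ gives $Q_f\ge\frac38-\frac34(\frac5{12})^2>\frac15$.
- If $\rho\ge3/4$, then $3e^4+4(\rho-1)^2\ge6e^2|\rho-1|$ gives $Q_f\ge e^2$.

So $Q_f\ge\frac15\min\{\rho,e^2\}$. We have $f\le1$, and $f\le7e^2$ by (18). Hence $Q_f\ge\gamma f$. ∎

## D Proof of Theorem 2

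Rescale time so that $\phi''(0)=1$. Then $\psi$ is the identity on $[-\kappa,\kappa]$. Consider the modified flow in which $\psi$ is replaced by the identity on all coordinates other than $1$. It is again a mirror flow, so $F$ is nonincreasing along it. We show that it satisfies the claimed bound and that $\|X_{-1}\|_\infty<\kappa$ for all time. It then coincides with the true flow.

**Step 1: reduction to the Gram matrix.** Write $A/\sqrt m=[\,a\ \ Z\,]$, where $a$ is the first column. Put $K=ZZ^\top$ and $\Sigma=mK/(n-1)$. With $U=AX$ and $u=U/\sqrt m$, the modified flow is

$$\dot w=r,\qquad r_j=\frac{Y_jU_j-U_j^3}{\sqrt m},\qquad X_1=\psi\big(\theta_1(0)+\langle a,w\rangle\big),\qquad u=X_1a+Kw,$$

with $w(0)=0$ and $(X_i)_{i\ne1}=Z^\top w$. So the path $w(\cdot)$ is determined by $(K,a,Y)$.

Let $y_0=100\log n$. Let $\mathcal E'$ be the event

$$\|\Sigma-I\|\le C\log^{-3/2}n,\quad\big|\|a\|-1\big|\le0.01,\quad\max_jY_j\le y_0,\quad\bar Y\le2,\quad F(X(0))\le1 .$$

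It is determined by $(K,a,Y)$, and has probability at least $1-Cn^{-10}$. We work on $\mathcal E'$.

At all times, $\|u\|^2\le\bar Y+2\sqrt F\le4$, and $\|u(0)\|\le1$. Since $\psi$ is increasing, the values at any two times satisfy

$$\langle u-u',w-w'\rangle\ge(w-w')^\top K(w-w').$$

Consequently,

$$\|w-w'\|\le\|u-u'\|,\qquad\|w\|\le6m/n,\qquad\|Kw\|\le3.1,\qquad|X_1|\le6.\tag{22}$$

**Step 2: polynomially many points approximate the whole trajectory.** We have $\dot u=\hat Kr$, where $\hat K=K+\psi'(\theta_1)aa^\top$. By (22) and $\beta\ge\kappa\ge1/n$, we have $I\preceq\hat K\preceq CnI$. Since $\dot F=-r^\top\hat Kr$, it follows that $\int_0^\infty\|r\|^2\le1$. Therefore

$$\sum_j\int_0^\infty|Y_jU_j-U_j^3|\,|\dot U_j|\,dt\le m\int_0^\infty\|r\|\,\|\hat Kr\|\,dt\le Cn^2 .$$

The modulus of a monic cubic has integral at least $c|I|^4$ over any interval $I$. So $U$ can make at most $Cn^{22}$ successive moves of size $n^{-5}$ in $\ell_\infty$. By (22), there is a set $\mathcal W$ of at most $Cn^{22}$ points of the path, determined by $(K,a,Y)$, such that every $w(t)$ is within $n^{-5}$ of $\mathcal W$.

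**Step 3: the Gram matrix reveals little about the signs.** Write $x^\star=(x_1^\star,\ \varsigma\nu)$, where $\nu\in\mathbb R^{n-1}$ is a unit vector and $\varsigma\ge\sqrt3/2$. Let $v$ be a unit vector determined by $(K,a,Y)$. We claim that

$$|\langle Z\nu,v\rangle|\le C\log n\,(s+m^{-1/2}),\tag{23}$$

except on a subset of $\mathcal E'$ of probability at most $Cn^{-100}$.

Given $(K,a)$, the vector $\sqrt m\,Z\nu$ has the law of $\Sigma^{1/2}\upsilon$. Here $\upsilon$ consists of $m$ coordinates of a uniform point on the sphere of radius $\sqrt{n-1}$ in $\mathbb R^{n-1}$. For $m\le(n-1)/2$, the density of $\upsilon$ is at most an absolute constant times the standard Gaussian density. This follows from the explicit density and Stirling's formula; see [16].

At the cost of that constant, we may therefore assume that $b=Ax^\star$ has conditional law $\mathcal N(\sqrt m\,x_1^\star a,\ \varsigma^2\Sigma)$. Write $(\varsigma^2\Sigma)^{-1}=\lambda_0I-J$, with $J\succ0$ and $y_0\|J\|\le1/2$.

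Given also $Y$, the signs of $b$ have weights proportional to $\exp(\frac12b^\top Jb+\langle y^*,b\rangle)$, for a vector $y^*$ with $\|y^*\|\le Cs\sqrt m$. Let $\mathcal Z(y)$ be the partition function with $y$ in place of $y^*$. As in [13], a Gaussian integral gives

$$\mathcal Z(y)=2^m\,\mathbb E_{\xi\sim\mathcal N(0,J)}\,e^{V(\xi+y)},\qquad V(\xi)=\sum_j\log\cosh(\sqrt{Y_j}\,\xi_j).$$

We have $0\preceq\nabla^2V\preceq y_0I$. So the probability measure $\pi\propto e^V\mathcal N(0,J)$ is symmetric and $y_0$-strongly log-concave. For such a measure, every centered $\Lambda$-Lipschitz function has exponential moment at most $e^{\Lambda^2/(2y_0)}$, by the Bakry–Émery criterion and Herbst's argument. The function $\xi\mapsto\langle\nabla V(\xi),y\rangle$ is odd and $y_0\|y\|$-Lipschitz. Hence

$$\mathcal Z(y)/\mathcal Z(0)\le e^{y_0\|y\|^2/2}\,\mathbb E_\pi e^{\langle\nabla V(\xi),y\rangle}\le e^{y_0\|y\|^2}.$$

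Since $\mathcal Z$ is even and convex, $\mathcal Z(y^*)\ge\mathcal Z(0)$. Thus the conditional mean of $e^{\langle y,b\rangle}$ is at most $e^{y_0\|y+y^*\|^2}$. Taking $y=\pm(\|y^*\|+1)v$ and applying Markov's inequality gives

$$|\langle b,v\rangle|\le5y_0(\|y^*\|+1),$$

except with probability $2e^{-y_0}$. Since $b=\sqrt m(x_1^\star a+\varsigma Z\nu)$, this proves (23).

**Step 4: the remaining coordinates.** Given $(K,a,Z\nu)$, the law of $Z$ is invariant under rotations of $\mathbb R^{n-1}$ that fix $\nu$. So the part of $Z^\top v$ orthogonal to $\nu$ is uniform on a sphere in $\nu^\perp$ of radius at most $2\sqrt{n/m}$. Its entries are at most $C\sqrt{\log n/m}$, except with probability $n^{-40}$.

Apply this bound and (23) to the normalized nonzero elements of $\mathcal W$. Using (22) and $\|\nu\|_\infty\le2s$, we obtain, for all $t\ge0$,

$$\|X_{-1}\|_\infty\le C\,\frac mn\,(s^2+m^{-1/2})\log n,\qquad|\langle X,x^\star\rangle|\le6s+C\,\frac mn\,(s+m^{-1/2})\log n .$$

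The first bound is below $\kappa$ if the constant in the theorem is large enough. The second is at most $8s$, because $m\le n/\log^3n$ and $s\ge n^{-1/2}$. ∎

## E Proof of Proposition 3

Let $B=A/\sqrt m$. The flow satisfies $\theta=\theta(0)+B^\top w$ for some $w(t)\in\mathbb R^m$. As in Step 1 of Appendix D, $\|B(X-X(0))\|\le3$ at all times. Therefore

$$\sum_{i\ne1}\theta_i\psi(\theta_i)\le\langle X-X(0),\theta-\theta(0)\rangle=\langle B(X-X(0)),w\rangle\le3\|w\| .$$

For $m\le cn$, symmetrization, contraction and Gaussian concentration show that, with the stated probability,

$$\frac1{n-1}\sum_{i\ne1}|(B^\top w)_i|\ge\Theta:=\frac{\|w\|}{2\sqrt m}\qquad\text{for all }w\in\mathbb R^m .$$

The function $\theta\psi(\theta)$ is even and convex, so Jensen's inequality gives $(n-1)\Theta\psi(\Theta)\le6\sqrt m\,\Theta$. Hence $\Theta\le7h(\sqrt m/n)$, and $\|w\|\le14T_{\rm fit}$.

With the stated probability, the columns of $B$ in $S$ form a matrix of norm at most $3$. So $\|\theta_{S\setminus\{1\}}\|\le42T_{\rm fit}$. At least $k/4$ coordinates of $S\setminus\{1\}$ then satisfy

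$$|\theta_i|\le84T_{\rm fit}/\sqrt k\le\tfrac12h(k^{-1/2}),$$

provided $c\le1/168$. By (2), each of them has $|X_i|\le\frac12k^{-1/2}$. Thus $\operatorname{dist}(X,x^\star)\ge1/4$. ∎
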